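# Learning one partition per arm in a K-armed randomized experiment: only isotonic regression is safe

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when the sub-groups of a $K$-armed randomized experiment may be learned separately in each arm. With one common partition, recommending the arm with the largest sub-group mean never does worse than the best single treatment. Under a mild invariance condition, we show that arm-by-arm partitioning keeps this property if and only if every arm uses the same isotonic regression over a finite set of cells fixed in advance. The key is a characterization of isotonic regression as the only continuous way to replace a function by its averages over finitely many leaves. For trees, the failure can be nearly total. With unlimited data and globally optimal least-squares trees, every treatment can have success rate near $1-1/K$ while the personalized recommendation has success rate near $0$. No larger gap is possible. We also find the exact worst case for two arms with $L$ leaves, and a randomized recommendation that repairs least-squares trees.

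## 1 Introduction

| | Segment 1 | Segment 2 | Segment 3 | Average |
|---|---|---|---|---|
| Success rate, treatment 1 | 0.40 | 0.20 | 0.90 | 0.50 |
| Success rate, treatment 2 | 0.10 | 0.80 | 0.60 | 0.50 |
| Treatment 1 on leaves $\{1\},\{2,3\}$ | 0.40 | **0.55** | 0.55 | 0.50 |
| Treatment 2 on leaves $\{1,2\},\{3\}$ | **0.45** | 0.45 | **0.60** | 0.50 |
| Success rate of the recommendation | 0.10 | 0.20 | 0.60 | 0.30 |

*Table 1: Three equally likely segments and one tree per arm. Every leaf mean is exact, yet the larger one (bold) points to the worse treatment in every segment.*

Ruiz (2024) gives sample sizes for estimating the mean of every arm in the leaves of a learned partition. Accuracy for treatment contrasts and for the best arm's mean follows. That theory uses one partition for all arms. The accompanying experiment fits a separate tree in each treatment group, because the software cannot impose a minimum leaf size per arm. Fitting the arms separately is also a standard method, called regress-and-compare (Kallus, 2017) or the T-learner (Künzel et al., 2019).

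Table 1 shows that this change matters in a way that no sample size can address. Once all leaf means are estimated to within $0.02$, the analyst is certain to make the harmful recommendation. One might blame these particular trees. We therefore ask: *which methods of learning a partition can be run one arm at a time, so that personalizing never does worse than not personalizing?*

Earlier work bounds the regret of regress-and-compare by its regression error (Beygelzimer and Langford, 2009; Qian and Murphy, 2011). Qian and Murphy also show that a misspecified least-squares fit can select a suboptimal policy. Such bounds say little when a partition is a coarse summary, although a common partition is safe however coarse it is. McMahan and Muralidharan (2012) study conflicts between calibration and efficient selection in auctions. Burdzy and Pitman (2020) bound the disagreement between two conditional probabilities of one event. The negative results of Cattaneo et al. (2025) for causal trees come from sampling noise in small leaves, which plays no role here.

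The closest mathematical precedent is Dykstra (1970), who characterizes isotonic regression by a list of operator axioms. Our characterization uses only leaf averaging and continuity. To our knowledge, it is new, as are the sharp bounds below.

We first define the quantities being compared. Section 2 states the results, Section 3 builds the example in which optimal trees fail, and Section 4 discusses limitations. All proofs are in Appendix B.

### 1.1 One feature space partition per arm

Let $X\in\mathcal X$ be the baseline features and $Y(1),\dots,Y(K)\in[0,1]$ the potential outcomes, with $K\ge2$. The response function of arm $w$ is
$$f_w(x)=\mathbb E[Y(w)\mid X=x].$$
Responses range over the set $\mathcal F$ of measurable functions with $\delta\le f\le1-\delta$ for some $\delta>0$. Sets and functions that agree almost surely are identified. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ inner product and norm under the law of $X$, and $\mathbb E[Z;A]$ for $\mathbb E[Z\mathbf 1_A]$.

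Arm $w$ has its own finite partition $\Pi_w$ of $\mathcal X$ into leaves. Its *report* is
$$u_w=\mathbb E[f_w\mid\Pi_w].$$
Under randomization, this is the quantity estimated by honest leaf means (Athey and Imbens, 2016). The recommended arm $\pi(x)$ maximizes $u_w(x)$, with ties going to the smallest index.

#### 1.1.1 What is reported and what is delivered

We compare the value of the recommendation, its reported value, and the value of the best single arm:
$$V=\mathbb E f_{\pi(X)}(X),\qquad V_{\rm rep}=\mathbb E\max_wu_w(X),\qquad V_0=\max_w\mathbb Ef_w(X).$$
Since $\mathbb Eu_w=\mathbb Ef_w$, we always have $V_{\rm rep}\ge V_0$. If the partitions coincide, then $\pi$ is constant on each leaf, so $V=V_{\rm rep}\ge V_0$.

## 2 Main result

We begin with a bound that holds however the partitions were obtained. For a leaf $A$ of arm $w$, let $m_A$ be its mean, and put
$$a_A=\mathbb P(X\in A,\ \pi=w),\qquad b_A=\mathbb P(X\in A,\ \pi\ne w).$$

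**Lemma 1 (Largest possible shortfall).** *For any responses and partitions,*
$$V_0-V\ \le\ V_{\rm rep}-V\ \le\ \sum_w\sum_{A\in\Pi_w}\min\{a_Am_A,\ b_A(1-m_A)\}\ \le\ 1-\frac1K.\tag{1}$$

The middle inequality is an instance of the method of bounds of Duncan and Davis (1953). It traces the shortfall to leaves whose arm is recommended for only some of their members.

### 2.1 Partition rules and a regularity condition

A *partition rule* assigns a finite partition $\Pi(f)$ to each $f\in\mathcal F$ and reports
$$Tf=\mathbb E[f\mid\Pi(f)].$$
It describes a learner given unlimited data from one arm. For binary outcomes and a fixed law of $X$, the function $f$ determines the law of those data. Arms may use different rules, so that $u_w=T_wf_w$. A rule need not optimize anything, and its leaves may have any shape.

**Assumption 1 (Finite features or shift invariance).** *Either $\mathcal X$ is finite, or $T_w(f+c)=T_wf+c$ for every $w$ and every constant $c$ with $f,f+c\in\mathcal F$.*

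One family of rules will be central. Fix a finite partition of $\mathcal X$ into *cells*, and a partial order on the cells. The *isotonic regression* of $f$ is its $L^2$ projection onto the functions that are constant on cells and nondecreasing in the order. It equals the average of $f$ on each of its level sets (Barlow et al., 1972), so it is a partition rule. When no two cells are comparable, it just averages over the fixed cells.

### 2.2 The main result

**Proposition 1 (Main Result: The Safe Partition Rules).** *Under Assumption 1, the following are equivalent.*

* **(a)** *For all responses, an arm $w$ with $f_w\le f_{w'}-\delta$ for some $w'$ and $\delta>0$ is almost surely not recommended.*
* **(b)** *For all responses, $V\ge V_0$.*
* **(c)** *For all responses, $V\ge V_{\rm rep}$.*
* **(d)** *The maps $T_1,\dots,T_K$ are equal, and are continuous in the supremum norm.*
* **(e)** *There is one finite partially ordered set of cells such that every $T_w$ is isotonic regression over it.*

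Condition (a) asks only that we never recommend a treatment that is worse than another for everybody. It already forces (e).

In the other direction, isotonic regression can pool the cells differently in different arms. Even so, its reported value is always a lower bound on the delivered value. Thus the arms need not share a partition, but they must share an order.

#### 2.2.1 Applying Proposition 1 under a leaf constraint

Sample size planning caps the number of leaves or sets a minimum leaf size. Either constraint passes to the fixed cells.

**Remark 1 (Leaf constraints).** A function that increases strictly along a linear extension of the order is its own isotonic regression, and it separates all the cells. So if a safe rule returns at most $L$ leaves, there are at most $L$ cells. If its leaves always have probability at least $p$, so do the cells. A safe rule therefore only pools cells of a partition that met the constraint from the start.

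In particular, consider a rule with at most $L$ leaves that satisfies Assumption 1 and reproduces every one-split function of a feature with more than $L$ values. It fails (a), (b) and (c). This covers both greedy and optimal least-squares trees.

### 2.3 Learning the partitions by least squares

The trees in Table 1 fit their responses poorly. Better optimization does not improve the worst case.

**Proposition 2 (Main Result: Optimal Trees Attain the Largest Shortfall).** *For every $K\ge2$ and $\eta>0$, there are a law of $X$ on $\mathbb R^K$, responses in $\mathcal F$ and an integer $L$ with the following property. If each $\Pi_w$ minimizes $\|f_w-u_w\|$ among axis-aligned trees with at most $L$ leaves, then*
$$\min_w\mathbb Ef_w\ \ge\ 1-\frac1K-\eta\qquad\text{and}\qquad V\le\eta.$$

With ten arms, every treatment can succeed for about 90% of the population while the personalized choice succeeds for almost nobody. By Lemma 1, the constant $1-1/K$ is sharp.

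Least-squares reports still carry usable information. Let $\bar u=K^{-1}\sum_wu_w$, and assign arm $w$ with probability
$$q_w(x)=\frac1K+\frac{u_w(x)-\bar u(x)}{K-1}.\tag{2}$$

**Proposition 3 (A randomized repair).** *Suppose that each $\Pi_w$ minimizes $\|f_w-u_w\|$ over one common family of partitions. Then*
$$\sum_w\mathbb E[q_wf_w]-\frac1K\sum_w\mathbb Ef_w\ \ge\ \frac1{2K(K-1)}\sum_{w\ne w'}\big\|\mathbb E[f_w-f_{w'}\mid\Pi_w]\big\|^2\ \ge\ 0.$$

*Conversely, let $K=2$ and assign arm 1 with probability $q(u_1,u_2)$, where $q$ is continuous. Suppose that this never does worse than equal allocation, for any feature law, family and responses. Then $q(a,b)=\frac12+c(a-b)$ for some $c\ge0$.*

The benchmark in Proposition 3 is equal allocation, which is weaker than the best single arm.

### 2.4 Given a fixed number of leaves

Proposition 1 leaves open whether some other tree rule could make the loss negligible. It cannot, even with one feature. Let $X$ be uniform on $[0,1]$. An *$L$-leaf tree rule* always returns at most $L$ intervals, and has $Tf=f$ whenever $f$ is a step function with at most $L$ pieces.

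**Proposition 4 (Unavoidable loss).** *Let $L\ge3$. For any $L$-leaf tree rules $T_1,\dots,T_K$,*
$$\sup_{f_1,\dots,f_K}(V_0-V)\ \ge\ \max\left\{\frac1{24},\ \frac14-\frac2K\right\}.$$
*There is an $L$-leaf tree rule that, used in every arm, always has $V_0-V\le1/4$.*

So the smallest achievable worst-case loss tends to $1/4$ as $K\to\infty$, uniformly in $L$. Appendix A gives the exact worst case for two arms with arbitrary $L$-leaf partitions.

## 3 A worked example

This is the construction behind Proposition 2. Fix integers $R\ge2$ and $M\ge1$, and $\delta\in(0,1)$.

Let $J$ be uniform on $\{0,\dots,KR-1\}$. Exactly one of $J+1,\dots,J+K$ is congruent to $w$ modulo $K$. Reduce it modulo $KR$ into $\{1,\dots,KR\}$, and call the result
$$S_w=Kr_w+w,\qquad r_w\in\{0,\dots,R-1\}.$$
The features are
$$X_w=RQ_w+r_w,\qquad w=1,\dots,K,$$
where the $Q_w$ are uniform on $\{0,\dots,M-1\}$, independent of each other and of $J$. Since $R\ge2$, the features together determine $J$. Define
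$$f_w=(1-\delta)\,\mathbf 1\{J\not\equiv w\bmod K\}+\frac{\delta S_w}{KR+1}.$$
Each individual has one bad treatment, namely $w\equiv J$. Write $f_w=t_w+h_w$, where
$$t_w=(1-\delta)\Big(1-\frac1K\Big)+\frac{\delta S_w}{KR+1},\qquad h_w=(1-\delta)\Big(\frac1K-\mathbf 1\{J\equiv w\bmod K\}\Big).$$
Given any single $r_j$, the variable $J$ is uniform on $K$ cyclically consecutive values. Hence
$$\mathbb E[h_w\mid r_j]=0\qquad\text{for all }w,j.\tag{3}$$

Take $L=RM$. The tree that separates all values of $X_w$ has $L$ equally likely leaves, and by (3) it reports $t_w$. Whenever $J\le KR-K$, the largest of the $S_w$ is $J+K$, and it belongs to the bad treatment. These reports therefore give $V\le\delta+1/R$.

Finding the bad treatment requires resolving two features at once. Appendix B.3 shows that $L$ leaves are too few to do so when $M$ is large, so every optimal tree reports nearly $t_w$.

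## 4 Discussion and Limitations

Accurate leaf means do not justify comparisons across different partitions. When software cannot enforce a minimum count per arm, it is safer to grow one common tree and merge the leaves that fall short.

The trees in the experiment of Ruiz (2024) use imputed rewards for all arms, so they are not partition rules in our sense. Lemma 1 and Proposition 5 still apply to their output. We make no claim that the loss is large on that data set, and the coverage results reported there concern the leaf means themselves.

Our results are population statements about worst cases. Proposition 2 uses dependent features, many leaves and small reported contrasts. We do not know its constant for independent features, or the exact constant in Proposition 4 for fixed $K$. We also do not know whether shift invariance can be dropped when $\mathcal X$ is infinite.

Finiteness of the partitions is needed for (d) to imply (e). Let $X$ be uniform on a circle, and put $u(x)=\int_0^\infty e^{-s}f(x+s)\,ds$. Then $f-u=-u'$, so $\mathbb E[(f-u)\phi(u)]=0$ for every continuous $\phi$. Hence $u=\mathbb E[f\mid u]$. The map $f\mapsto u$ is continuous, but it is not a projection.

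## A Extended Main Results

**Proposition 5 (Two arms with $L$ leaves each).** *Let $K=2$. Over all feature laws, responses and partitions with at most $L$ leaves,*
$$\sup(V_0-V)=\sup(V_{\rm rep}-V)=\frac{L-1}{2L-1}.$$
*Both suprema are approached by trees on a single feature.*

## B Proofs

### B.1 Proof of Lemma 1

The first inequality is $V_0\le V_{\rm rep}$. A leaf $A$ of arm $w$ contributes to $V_{\rm rep}-V$ the amount
$$\mathbb E[m_A-f_w;\ A,\ \pi=w]=\mathbb E[f_w-m_A;\ A,\ \pi\ne w].$$
The left side is at most $a_Am_A$, and the right side is at most $b_A(1-m_A)$. This gives the second inequality.

Averaging $am$ and $b(1-m)$ with weights $b$ and $a$ shows that their minimum is at most $ab/(a+b)$. This function is concave and homogeneous, hence superadditive. The leaves of arm $w$ therefore contribute at most $p_w(1-p_w)$, where $p_w=\mathbb P(\pi=w)$. Finally, $\sum_wp_w(1-p_w)\le1-1/K$. ∎

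### B.2 Proof of Proposition 1

**Each of (a) and (b) implies (d).** We first show that, for $w\ne w'$ and $\delta>0$,
$$f\le g-\delta\quad\Longrightarrow\quad T_wf\le T_{w'}g.\tag{4}$$
Give arm $w$ the response $f$ and arm $w'$ the response $g$. Give every other arm a constant response below $\operatorname{ess\,inf}f$. Then $\pi\in\{w,w'\}$, and $\pi=w$ wherever $T_wf>T_{w'}g$. Also $V\le\mathbb Eg-\delta\,\mathbb P(\pi=w)$. So either (a) or (b) forces $\mathbb P(\pi=w)=0$, which proves (4).

Next, (4) implies shift invariance when $\mathcal X$ is finite. Fix $f$. The functions $z_w(c)=T_w(f+c)-c$ all belong to the finite set of conditional expectations of $f$. Members of this set have the same mean. So there is $\gamma>0$ such that $\max(z-z')\ge\gamma$ for any two distinct members $z,z'$.

For $c<c'<c+\gamma$, (4) gives $z_w(c)-z_{w'}(c')\le c'-c<\gamma$. Hence $z_w(c)=z_{w'}(c')$. Applying this twice gives $z_w(c)=z_w(c'')$ whenever $c<c''<c+\gamma$. Thus $z_w$ is constant on its interval of definition, as claimed.

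We may now use shift invariance in both cases of Assumption 1. If $f\le g$, apply (4) to $f-\delta$ and $g$, and let $\delta\downarrow0$. This gives $T_wf\le T_{w'}g$. Taking $f=g$ shows that all the maps equal one map $T$, which is then order preserving.

As in Crandall and Tartar (1980), if $c=\|g-f\|_\infty$ is small enough that $f\pm c\in\mathcal F$, then $Tf-c\le Tg\le Tf+c$. So $T$ is continuous.

**(d) implies (e).** This is Lemma 3 below.

**(e) implies (c), and hence (b).** Let $u=Tf$, let $A=\{u=c\}$, and let $D$ be a lower set of the order. For small $t>0$, the function $u-t\mathbf 1_{A\cap D}$ is still nondecreasing. Optimality of $u$ then gives
$$\mathbb E[f-u;\ A\cap D]\ge0.\tag{5}$$
For an upper set $D$, the function $u+t\mathbf 1_{A\cap D}$ gives the reverse inequality. Now
$$\{\pi=w,\ u_w=c\}=\{u_w=c\}\cap\bigcap_{w'<w}\{u_{w'}<c\}\cap\bigcap_{w'>w}\{u_{w'}\le c\}.$$
All reports are nondecreasing in the same order. The right side is therefore a level set of $u_w$ intersected with a lower set. Summing (5) over $w$ and $c$ gives $V\ge V_{\rm rep}\ge V_0$.

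**(e) implies (a).** Let $u=Tf$, $v=Tg$ and $E=\{u\ge v\}$. Inequality (5) on the level sets of $u$ gives $\mathbb E[f-u;E]\ge0$. Its reverse on the level sets of $v$ gives $\mathbb E[g-v;E]\le0$. Hence
$$\mathbb E[f-g;E]\ge\mathbb E[u-v;E]\ge0.$$
If $f\le g-\delta$, this forces $\mathbb P(E)=0$. ∎

### B.3 Proof of Proposition 2

Use the construction in Section 3. Fix $R$ and $\delta$ with $\delta+1/R<\eta$, and let $M\to\infty$. Every arm has $\mathbb Ef_w\ge1-1/K-\delta$.

**No tree with $L$ leaves detects $h_w$.** Let $A$ be a leaf of positive probability. It is a box, whose $j$th side contains $n_j$ of the integers $0,\dots,L-1$. Let $N_j(r)$ count those congruent to $r$ modulo $R$. Then $|N_j(r)-n_j/R|\le1$, and
$$\mathbb P(X\in A\mid J)=\prod_{j=1}^K\frac{N_j(r_j)}M.$$
Call side $j$ *short* if $n_j<RM^{1/4}$. There are two cases.

* A leaf with at least two short sides has probability at most $4M^{-3/2}$. All such leaves together have probability at most $4RM^{-1/2}$.
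* Otherwise there is an index $j$ such that no other side is short. Then $\mathbb P(X\in A\mid J)=c_AN_j(r_j)(1+O(M^{-1/4}))$, where $c_A$ does not depend on $J$ and the implied constant depends only on $K$. By (3), $\mathbb E[h_w\mid A]=O(M^{-1/4})$.

Let $P$ denote conditional expectation given the tree. Since $|h_w|\le1$, we get $\|Ph_w\|\le\epsilon_M$ for all trees with at most $L$ leaves, where $\epsilon_M\to0$.

**Optimal trees report nearly $t_w$.** An optimal tree maximizes $\|Pf_w\|$. The tree on $X_w$ attains $\|t_w\|$, so an optimal tree has $\|Pt_w\|\ge\|t_w\|-\epsilon_M$. Since $\|t_w\|\le1$,
$$\|t_w-Pt_w\|^2=\|t_w\|^2-\|Pt_w\|^2\le2\epsilon_M.$$
Thus $\|u_w-t_w\|\le\sqrt{2\epsilon_M}+\epsilon_M$.

At every point, the values $t_1,\dots,t_K$ differ pairwise by at least $\delta/(KR+1)$, which does not depend on $M$. By Markov's inequality, $\pi$ maximizes $t_w$ outside a set of probability $o(1)$. Hence $V\le\delta+1/R+o(1)$, which is at most $\eta$ for large $M$. ∎

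### B.4 Proof of Proposition 3

The probabilities (2) sum to one. They are nonnegative because $u_w-\bar u\ge-(K-1)/K$.

Take two arms with responses $f,g$, and let $P,P'$ be their conditional expectation operators. Optimality gives $\|Pf\|\ge\|P'f\|$ and $\|P'g\|\ge\|Pg\|$. The usual argument that nearest-point maps are monotone then yields
$$\begin{aligned}\langle f-g,\ Pf-P'g\rangle&=\|Pf\|^2+\|P'g\|^2-\langle Pf,Pg\rangle-\langle P'f,P'g\rangle\\&\ge\tfrac12\|P(f-g)\|^2+\tfrac12\|P'(f-g)\|^2.\end{aligned}$$
The first claim follows from the identity
$$\sum_w\langle f_w,u_w-\bar u\rangle=\frac1K\sum_{w<w'}\langle f_w-f_{w'},\ u_w-u_{w'}\rangle.$$

For the converse, fix distinct $a_1,\dots,a_k\in(0,1)$ with $k\ge2$. Let $X$ be uniform on the diagonal of $\{1,\dots,k\}^2$ with probability $1-\eta$, and uniform on the whole square otherwise. The family consists of the partition into rows and the partition into columns.

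For small $\eta>0$, choose $b\in(0,1)^k$ with $(1-\eta/2)b_i+\eta\bar b/2=a_i$, where $\bar b$ is the average of the $b_i$. Put $f(i,j)=(b_i+b_j)/2$. Its row means are $a_i$ and its column means are $a_j$, so the two partitions fit equally well.

Let $\Delta(i,j)=a_i-a_j$, and take any $h$ with $\langle h,\Delta\rangle>0$. For the response $f+th$, the squared error of columns minus that of rows is $2t\langle h,\Delta\rangle+O(t^2)$. So for small $t>0$, the response $f_1=f+th$ selects rows and $f_2=f-th$ selects columns.

The gain over equal allocation is $2t\langle h,q(u_1,u_2)-\frac12\rangle$. Dividing by $t$ and letting $t\downarrow0$ gives
$$\langle h,\ q(a_i,a_j)-\tfrac12\rangle\ge0\qquad\text{whenever }\langle h,\Delta\rangle>0.$$
Hence $q(a_i,a_j)-\frac12=c(a_i-a_j)$ for all $i,j$, with $c\ge0$. Applying this to the union of two finite sets shows that $c$ does not depend on the set. ∎

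### B.5 Proof of Proposition 4

**Lower bound.** Put $B=(K-1)\lfloor(L-1)/2\rfloor$ and $n=B+L-1$. Divide $[0,1]$ into $2n$ equal pieces, grouped into $n$ consecutive pairs. For a small $\delta>0$, let $f_1$ alternate between the low value $\delta$ and the high value $1-\delta$.

The partition of arm 1 has at most $L-1$ cuts. So we can choose $B$ pairs that each lie within one leaf. Let $j_A$ of them lie in leaf $A$. An interval containing exactly $k$ whole low pieces meets at most $k+1$ high pieces. The low pieces therefore occupy at least a fraction $j_A/(2j_A+1)$ of $A$.

Share the $B$ chosen high pieces equally among arms $2,\dots,K$. Each of these arms has response $u_1+\delta$ on its own pieces and $\delta/2$ elsewhere. This is a step function with at most $L$ pieces, so it is reported exactly. Arm 1 is displaced precisely on the chosen high pieces. Hence
$$V_0-V\ \ge\ \mathbb Ef_1-V\ \ge\ \frac{1-2\delta}{2n}\sum_A\frac{j_A^2}{2j_A+1}-\delta.$$

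For integers $j\ge0$, we have $j^2/(2j+1)\ge\max\{j/3,\ j/2-1/4\}$. Letting $\delta\downarrow0$ gives
$$\sup(V_0-V)\ge\max\left\{\frac B{6n},\ \frac14-\frac{3L-2}{8n}\right\}.$$
The claim follows from $B\ge(K-1)(L-1)/3$ and $3L-2\le\frac72(L-1)$.

**Upper bound.** Use the rule that reports $f$ exactly if it is a step function with at most $L$ pieces, and reports the constant $\mathbb Ef$ otherwise. If every arm is exact, there is no loss.

Otherwise, only one inexact arm can be recommended, namely the first with the largest mean. Call its response $g$ and its mean $m$.

* If this arm attains $V_0$, it is displaced only where an exact arm has response at least $m$. The loss is at most $\mathbb E(g-m)_+$.
* Otherwise an exact arm attains $V_0$. The recommendation does worse than that arm only where $g$ is chosen, and there the exact arm's response is at most $m$. The loss is at most $\mathbb E(m-g)_+$.

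The two bounds are equal, and are at most $m(1-m)\le1/4$. ∎

### B.6 Proof of Proposition 5

Put $\beta=(L-1)/(2L-1)$.

**Upper bound.** List the leaves of both arms as $0,1,\dots,n+1$ in nondecreasing order of their means $m_i$, placing arm 1 later in ties. Then $n\le2L-2$. Each point lies in two leaves, and the later one is recommended. In particular, $a_0=b_{n+1}=0$. Define $y_0=0$ and
$$y_i=\max\left\{y_{i-1},\ \frac{1-m_i}{m_i}\,(m_i-\beta+y_{i-1})\right\},\qquad1\le i\le n.$$

We claim that $y_n\le\beta$. For this claim only, delete the indices with $y_i=y_{i-1}$ and renumber the rest as $1,\dots,r$. The case $r=0$ is trivial. Put $e_1=1$, $e_{i+1}=e_im_i/(1-m_i)$ and $\Sigma=e_1+\dots+e_{r+1}$. The recursion becomes $e_{i+1}y_i=e_iy_{i-1}+e_i(m_i-\beta)$, which telescopes to
$$e_{r+1}(y_r-\beta)=\sum_{i=1}^re_im_i-\beta\Sigma.$$
The ratios $e_{i+1}/e_i$ are nondecreasing. So $(e_i)$ is log-convex, hence convex, and $e_1+e_{r+1}\ge2\Sigma/(r+1)$. Also $e_im_i=e_ie_{i+1}/(e_i+e_{i+1})\le(e_i+e_{i+1})/4$. Therefore
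$$\sum_{i=1}^re_im_i\le\frac\Sigma2-\frac{e_1+e_{r+1}}4\le\frac r{2(r+1)}\Sigma\le\beta\Sigma,$$
which proves the claim.

Return to the full list, and put $x_i=\beta-y_{i-1}\ge0$ for $1\le i\le n+1$. For $1\le i\le n$, the recursion gives $x_i/m_i+y_i/(1-m_i)\ge1$. Hence
$$\min\{a_im_i,\ b_i(1-m_i)\}\le a_ix_i+b_iy_i.$$
The first and last leaves contribute zero to (1), so
$$V_{\rm rep}-V\le\sum_{i=1}^{n+1}a_ix_i+\sum_{i=0}^nb_iy_i.$$
A point in leaves $i<j$ enters the right side with weight $x_j+y_i=\beta-y_{j-1}+y_i\le\beta$. Thus $V_0-V\le V_{\rm rep}-V\le\beta$.

**Lower bound.** Let $X$ be uniform on $\mathcal X=\{1,\dots,2L-1\}$. For $s=0,\dots,2L-1$, put $A_s=\{s,s+1\}\cap\mathcal X$. Arm 1 has the leaves with $s$ even, and arm 2 those with $s$ odd.

On $A_s$, give that arm the response $(1-\delta)z+\delta(s+1)/(2L+1)$. Here $z=0$ at $s$ and $z=1$ at $s+1$, except that $z=1/2$ on the two singleton leaves. The leaf means increase with $s$, so the arm that owns $A_x$ is recommended at $x$. As $\delta\downarrow0$, we have $V_0\to1/2$ and $V\to1/(2(2L-1))$. The difference tends to $\beta$. ∎

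### B.7 Additional Lemmas

The set $\mathcal F$ is convex, and it is open in the supremum norm. Continuity and nearness below refer to that norm.

**Lemma 2 (Local support implies convexity).** *Let $F:\mathcal F\to\mathbb R$ be continuous. Suppose that for each $f$ there is $z_f\in L^2$ with $F(g)\ge F(f)+\langle z_f,g-f\rangle$ for all $g$ near $f$. Then $F$ is convex, and the inequality holds for all $g\in\mathcal F$.*

*Proof.* This fact is standard. Restrict $F$ to a segment and subtract its chord. If the maximum is positive, take the leftmost maximizer, which is an interior point. The local supporting line there must be horizontal. The points just to its left are then maximizers too, a contradiction. So $F$ is convex, and local support of a convex function is global. ∎

**Lemma 3 (Continuous partition rules).** *On any probability space, a continuous partition rule $T$ is isotonic regression over a finite partially ordered set of cells.*

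*Proof.* By the tower property, $Tg=\mathbb E[g\mid Tg]$ for every $g$.

Fix $f$, and write $u=Tf$ and $v=Tg$. For $g$ near $f$, the distance $\|v-u\|_\infty$ is less than half the smallest gap between the values of $u$. Rounding $v$ to the nearest such value recovers $u$. Thus
$$u\text{ is a nondecreasing function of }v\text{ for all }g\text{ near }f.\tag{6}$$
This is trivially true when $u$ is constant. Let $\mathcal C\subset\mathcal F$ be the range of $T$.

**Step 1: $Tg$ is a closest point to $g$ in $\mathcal C$.** Put $\varphi(f)=\frac12\|Tf\|^2$. We have $\langle f,u\rangle=\|u\|^2$, and (6) gives $\langle g,u\rangle=\langle v,u\rangle$. So for $g$ near $f$,
$$\varphi(g)-\varphi(f)-\langle u,g-f\rangle=\tfrac12\|v-u\|^2\ge0.$$
By Lemma 2, $\|v\|^2\ge2\langle u,g\rangle-\|u\|^2$ for all $f,g\in\mathcal F$. Since $\|g-v\|^2=\|g\|^2-\|v\|^2$, this says that
$$\|g-Tg\|\le\|g-u\|\qquad\text{for all }u\in\mathcal C.\tag{7}$$
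Taking $g=u$ shows that $\mathcal C$ is the set of fixed points of $T$. In particular, $\mathcal C$ is closed in $\mathcal F$.

**Step 2: $\mathcal C$ is closed under nondecreasing relabelling.** Let $u\in\mathcal C$ have level sets $A_1,\dots,A_k$, in increasing order of value. Consider the connected set $\Gamma$ of vectors with $0<c_1<\dots<c_k<1$. Those with $\sum_jc_j\mathbf 1_{A_j}\in\mathcal C$ form a nonempty closed subset of $\Gamma$.

This subset is also open. Let $f=Tf$ be such a function, and let $g$ be a nearby function that is constant on each $A_j$. Then $g$ is a function of $f$, and hence of $v$ by (6). So $v=\mathbb E[g\mid v]=g$.

The subset is therefore all of $\Gamma$. Taking limits, $\phi(u)\in\mathcal C$ for every nondecreasing $\phi$ with values in $(0,1)$.

**Step 3: $\mathcal C$ is convex.** This is an analogue of the theorem that a Chebyshev set with continuous projection is convex (see Asplund, 1969). Here it has a direct proof.

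Let $g$ be near $f$. By (6) and Step 2, $u+s(v-u)\in\mathcal C$ for $0<s\le1$. Since $u$ is a closest point to $f$, letting $s\downarrow0$ gives $\langle f-u,v-u\rangle\le0$. Put $\psi(f)=\frac12\|f-Tf\|^2$. Then
$$\psi(g)-\psi(f)-\langle f-u,\ g-f\rangle=\tfrac12\|(g-v)-(f-u)\|^2-\langle f-u,\ v-u\rangle\ge0.$$
By Lemma 2, $\psi$ is convex. Hence $\mathcal C=\{\psi\le0\}$ is convex.

**Step 4: $\mathcal C$ is determined by a lattice of sets.** Put $\chi_U=(1+\mathbf 1_U)/3$ and $\mathcal U=\{U:\chi_U\in\mathcal C\}$. Constants are fixed points, so $\emptyset,\mathcal X\in\mathcal U$. By Step 2, all upper level sets $\{u>c\}$ of a member $u$ of $\mathcal C$ lie in $\mathcal U$.

If $U,U'\in\mathcal U$, then $(\chi_U+\chi_{U'})/2\in\mathcal C$ by Step 3. Its upper level sets include $U\cup U'$ and $U\cap U'$. So $\mathcal U$ is closed under finite unions and intersections.

Conversely, let $u\in\mathcal F$ take finitely many values and have all its upper level sets in $\mathcal U$. Then $u$ is a nondecreasing function of the average of $\chi_U$ over those sets. So $u\in\mathcal C$ by Steps 2 and 3.

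**Step 5: $\mathcal U$ consists of the upper sets of a finite order.** Suppose that $\mathcal U$ contained an infinite chain, with distinct members $U_1,U_2,\dots$. The partial sums of
$$u=\tfrac14+\sum_{j\ge1}3^{-j}\mathbf 1_{U_j}$$
lie in $\mathcal C$ by Step 4, so $u\in\mathcal C$ by closedness. Each $U_j$ can be read from a ternary digit of $u-\frac14$. Thus $u$ cannot take only finitely many values, a contradiction.

So there is a finite maximal chain $\emptyset=U_0\subset\dots\subset U_k=\mathcal X$. Take $B_j=U_j\setminus U_{j-1}$ as the cells. For $U\in\mathcal U$, the set $(U\cap U_j)\cup U_{j-1}$ lies in $\mathcal U$. By maximality it equals $U_{j-1}$ or $U_j$. Hence $U$ is a union of cells.

Following Birkhoff (1937), declare $B_i\preceq B_j$ if every member of $\mathcal U$ containing $B_i$ also contains $B_j$. This is a partial order, because the chain separates the cells. Members of $\mathcal U$ are upper sets by definition. Conversely, the upper set generated by $B_i$ is the intersection of the members of $\mathcal U$ that contain $B_i$. Every upper set is a finite union of such sets, so it lies in $\mathcal U$.

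By Step 4, $\mathcal C$ is exactly the set of cellwise constant, nondecreasing functions with values in $(0,1)$. The isotonic regression of $f$ lies in $\mathcal C$, since its values are averages of $f$. It is the unique closest nondecreasing function to $f$, so by (7) it equals $Tf$. ∎
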